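Claude

*Autonomous unpublished manuscript*

# PENALIZED ESTIMATION IN ARBITRARY EXPONENTIAL FAMILIES: HELLINGER RISK WITHOUT TAIL CONDITIONS OR LOGARITHMS

ABSTRACT. We consider independent observations from exponential families that share a natural parameter, of finite or infinite dimension, together with a quadratic roughness penalty. The quadratic approximation of the likelihood predicts an error of the order "penalty plus effective dimension". We prove that the penalized ρ-estimator, taken over a countable parameter set, meets this prediction in summed squared Hellinger distance, up to absolute constants. No conditions on the tails, the design or the size of the parameter are needed. In particular, every $d$-parameter exponential family can be estimated with squared Hellinger risk $\mathcal O(d/n)$. For regression on an equispaced design, along a curve in any nondegenerate $k$-parameter family whose root density has $m$ square integrable derivatives, the minimax rate is $(k/n)^{2m/(2m+1)}$. By contrast, maximum likelihood can lose a factor $\log n$ in logistic regression, and it is not uniformly consistent in a certain four-parameter family. The tools are a convexity inequality with two ghost samples and a Hilbert space bound for saturating functions. No efficient algorithm is claimed.

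## 1. INTRODUCTION

We ask how accurately a member of an exponential family can be estimated when nothing is assumed about the family. The usual analysis of maximum penalized likelihood replaces the log-likelihood by its second order Taylor polynomial, and reads off bias and variance from the resulting least-squares problem, see, e.g., COX and O'SULLIVAN (1990) and GU (2002). Justifying the replacement takes conditions on the tails, the design or the variation of the Fisher information. This remains so in the finite sample theories of SPOKOINY (2017), MARTEAU-FEREY et al. (2019) and CHARDON, LERASLE and MOURTADA (2024). EGGERMONT and LARICCIA (2003) asked what can be achieved without this device, noting that the known successes exploit special features of the problem at hand. For binary regression with unbounded log-odds, penalized by the Fisher information, they obtained the usual rates up to a factor $\log n$.

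Here we answer their general question for all exponential families, under Hellinger loss. The prediction of the quadratic approximation can always be met, without a logarithm, but maximum likelihood does not always meet it.

Let $y_1,\dots,y_n$ be independent, with arbitrary laws $\mathbf P=(P_1,\dots,P_n)$. Let $\mathfrak H$ be a real vector space. The model assigns to $y_i$ the density

$$(1.1)\qquad p_{i,\theta}(y)=\exp\{\,T_i(\theta,y)-b_i(\theta)\,\}$$

with respect to a measure $\mu_i$, where $T_i(\theta,y)$ is linear in $\theta\in\mathfrak H$ and measurable in $y$. The natural parameter space is the set where all the normalizing constants $b_i(\theta)$ are finite. The corresponding laws are written $\mathbf P_\theta$. Density estimation is the case $T_i(\theta,y)=\theta(y)$. Logistic, multinomial and Poisson regression with the canonical link are of the form $T_i(\theta,y)=\langle\theta(x_i),y\rangle$. Errors are measured by

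$$(1.2)\qquad h^2(P,Q)=\tfrac12\int\big(\sqrt{dP}-\sqrt{dQ}\,\big)^2\ ,\qquad H^2(\mathbf P,\mathbf Q)=\sum_{i=1}^n h^2(P_i,Q_i)\ .$$

The penalty $J$ is any nonnegative quadratic form on $\mathfrak H$, with the smoothing parameter included. It may be zero. The Fisher information is the quadratic form

$$(1.3)\qquad I_\theta(f)=\sum_{i=1}^n \operatorname{Var}_\theta\big[\,T_i(f,y_i)\,\big]\ ,\qquad f\in\mathfrak H\ ,$$

and the *effective dimension* is the trace of $I_\theta\,(I_\theta+J)^{-1}$. Precisely,

$$(1.4)\qquad D(\theta)=\sup\ \sum_l I_\theta(e_l)\ ,$$

the supremum being over all finite systems $\{e_l\}$ that are orthonormal for $I_\theta+J$. If some variance in (1.3) is infinite, we put $D(\theta)=\dim\mathfrak H$. Thus $D(\theta)\le\dim\mathfrak H$ in all cases. If the log-likelihood were quadratic, the squared bias and the variance, measured by $I_\theta$, would be of the order of $J(\theta)$ and $D(\theta)$ at most.

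We use the penalized ρ-estimator of BARAUD and BIRGÉ (2018), see also BARAUD, BIRGÉ and SART (2017). Let $\Theta$ be a countable subset of the natural parameter space, typically a dense one, and define

$$(1.5)\qquad S(\theta,\theta')=\sum_{i=1}^n\tanh\Big(\frac14\log\frac{p_{i,\theta'}(y_i)}{p_{i,\theta}(y_i)}\Big)\ .$$

The estimator $\hat\theta$ is any measurable choice that comes within 1 of the infimum in the problem

$$(1.6)\qquad \begin{aligned}&\text{minimize}&&\Upsilon(\theta)=\sup_{\theta'\in\Theta}\big\{S(\theta,\theta')-J(\theta')\big\}+J(\theta)\\&\text{subject to}&&\theta\in\Theta\ .\end{aligned}$$

Without the hyperbolic tangent, this would be maximum penalized likelihood estimation.

(1.7) MAIN THEOREM. *There is an absolute constant $C$ such that for every model (1.1), every quadratic penalty $J$, every countable $\Theta$, all laws $\mathbf P$ of independent observations and all $t>0$,*

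$$H^2(\mathbf P,\mathbf P_{\hat\theta})+J(\hat\theta)\le C\,\Big\{\inf_{\theta\in\Theta}\big[\,H^2(\mathbf P,\mathbf P_\theta)+J(\theta)+D(\theta)\,\big]+1+t\Big\}$$

*with probability at least $1-e^{-t}$.*

In logistic regression, $I_\theta(f)\le\sum_i f(x_i)^2$. So for any reproducing kernel Hilbert space and any design, $D(\theta)$ is at most the trace of the hat matrix of penalized least squares, however large the log-odds. In finite dimensions the model is separable for $H$, and integrating over $t$ gives the following.

(1.8) COROLLARY. *Let $\dim\mathfrak H=d\ge1$ be finite, let $J=0$, and let $\Theta$ be $H$-dense in the natural parameter space. Then $\mathbb E[H^2(\mathbf P,\mathbf P_{\hat\theta})]\le C\{\inf_\theta H^2(\mathbf P,\mathbf P_\theta)+d\}$, with $C$ absolute. In particular, for $n$ i.i.d. observations with law $P$ and any $d$-parameter exponential family,*

$$\mathbb E\big[\,h^2(P,P_{\hat\theta})\,\big]\le C\,\Big\{\inf_\theta h^2(P,P_\theta)+\frac dn\Big\}\ .$$

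The best assumption-free Hellinger bounds known to us have $d\,\{1+\log_+(n/d)\}$ in place of $d$. See BARAUD and BIRGÉ (2018) and, for regression in one-parameter families, BARAUD and CHEN (2020) and CHEN (2022). Bounds without the logarithm were known for the weaker total variation loss, see DEVROYE and LUGOSI (2001), and under regularity conditions on the family, see, e.g., LI, YI and NEYKOV (2025). For mixtures of finitely many densities, see COMPTON et al. (2026).

Neither of the two standard methods yields (1.8). Vapnik–Chervonenkis dimension alone cannot remove the logarithm, see § 9. The local entropy of LE CAM (1973) and BIRGÉ (1983) may be infinite. Indeed, in the three-parameter family

$$(1.9)\qquad (1-w)\,\delta_0+w\,N(\xi,\sigma^2)\ ,$$

there are, for each $w$, infinitely many members with mutual squared distances between $w/2$ and $w$.

We next turn to the Fisher information as a measure of roughness. Let $\mathcal Q$ be the closure in $L^1(\mu)$ of a $k$-parameter family $q_\vartheta=\exp\{\langle\vartheta,T\rangle-b(\vartheta)\}$. For a curve $x\mapsto q_x$ in $\mathcal Q$, with $\sqrt{q_x}$ continuous in $x$ and in the Sobolev space $W^{m,2}([0,1];L^2(\mu))$, put

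$$(1.10)\qquad \mathrm{RP}_m(q)=\int_0^1\Big\|\frac{d^m}{dx^m}\sqrt{q_x}\,\Big\|_{L^2(\mu)}^2dx\ .$$

For Bernoulli laws, $4\,\mathrm{RP}_1$ is the penalty of EGGERMONT and LARICCIA (2003), and $\mathrm{RP}_2<\infty$ is their smoothness condition for the rate $n^{-4/5}\log n$.

(1.11) THEOREM. *Let $m,k\ge1$ and $L>0$. Let the $y_i$ be independent with densities $q_{i/n}$, for a curve in $\mathcal Q$. There is an estimator $\hat q_1,\dots,\hat q_n$, which uses $m$ and $L$, such that for all $n$,*

$$\sup_{\mathrm{RP}_m(q)\le L}\ \mathbb E\Big[\frac1n\sum_{i=1}^n h^2(q_{i/n},\hat q_i)\Big]\le C_m\Big\{L^{\frac1{2m+1}}\Big(\frac kn\Big)^{\frac{2m}{2m+1}}+\frac kn\Big\}\ .$$

*Suppose, moreover, that the Fisher information matrix is nonsingular at some interior point of the natural parameter space. Then for all large $n$ and every estimator, the left hand side is at least $c_m\,L^{1/(2m+1)}(k/n)^{2m/(2m+1)}$. The positive constants $c_m$, $C_m$ depend on $m$ only.*

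Thus no exponential family is harder than the Gaussian location family of the same dimension, up to a constant. One might hope that maximum likelihood does as well. Call an estimator a *near maximizer* if its log-likelihood is within 1 of the supremum.

(1.12) THEOREM. (a) *There is an exponential family on a countable set, with natural parameter space $\mathbb R^4$, such that for i.i.d. sampling and every sequence of near maximizers $\theta_n$,*

$$\liminf_{n\to\infty}\ \sup_\theta\ \mathbb E_\theta\big[\,h^2(P_\theta,P_{\theta_n})\,\big]\ge e^{-2}/16\ .$$

(b) *There are constants $c,n_o>0$ with the following property. If $d\ge4$ and $n\ge n_od$, then for some logistic regression with $n$ fixed covariates in $\mathbb R^d$ and some true coefficient vector $\theta$, every near maximizer satisfies*

$$\mathbb E_\theta\big[\,H^2(\mathbf P_\theta,\mathbf P_{\theta_n})\,\big]\ge c\,d\,\log(n/d)\ .$$

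Many failures of maximum likelihood are known, see, e.g., LE CAM (1990). The models in (1.12) are full, regular and correctly specified exponential families.

(1.13) REMARK. In regression, the loss is measured at the design points, and the Main Theorem requires the canonical link. Hellinger loss cannot be replaced by Kullback–Leibler loss in (1.8), whatever the estimator, see § 9. The constants are large, and we give no efficient algorithm for (1.6). Finally, we do not decide whether the factor $\log n$ is needed for the particular estimator of EGGERMONT and LARICCIA (2003). In § 8 we show that maximum likelihood penalized by $\mathrm{RP}_1$ breaks down in the family (1.9).

## 2. THE PIECES OF THE PROOF

The proof of the Main Theorem has two substantial steps, followed by a change of measure. We begin with a deterministic property of (1.6).

(2.1) LEMMA. *In (1.6), let $S$ be any bounded antisymmetric function and $J$ any nonnegative function. Suppose that $\theta_o\in\Theta$, that $\ell\ge0$, and that*

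$$S(\theta_o,\theta)+\ell(\theta)-\tfrac12J(\theta)\le z\qquad\text{for all }\theta\in\Theta\ .$$

*Then $\ell(\hat\theta)+\frac12J(\hat\theta)\le 2z+2J(\theta_o)+1$.*

PROOF. The hypothesis gives $\Upsilon(\theta_o)\le z+J(\theta_o)$. Taking $\theta'=\theta_o$ in (1.6) and using antisymmetry gives $\Upsilon(\hat\theta)\ge\ell(\hat\theta)+\frac12J(\hat\theta)-z-J(\theta_o)$. Now use $\Upsilon(\hat\theta)\le\Upsilon(\theta_o)+1$. Q.e.d.

We may assume that the infimum in (1.7) is finite. Fix $\theta_o\in\Theta$ within 1 of it, and put

$$(2.2)\qquad Z=\sup_{\theta\in\Theta}\Big\{S(\theta_o,\theta)+\tfrac1{72}H^2(\mathbf P_{\theta_o},\mathbf P_\theta)-\tfrac14J(\theta-\theta_o)\Big\}\ .$$

Note that $0\le Z\le2n$.

**The first step** removes the normalizing constants. These are $n$ convex functions of $\theta$ about which we know nothing else. In § 3 we bound the first two terms of (2.2) by comparing each $y_i$ with two independent ghost observations. The bound involves $\theta$ only through linear forms in $\theta-\theta_o$.

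**The second step** controls the resulting process. The Hilbert space trick of EGGERMONT and LARICCIA (2003, § 4) bounds a linear random sum by a quadratic norm. The Hellinger distance controls only a *truncated* quadratic norm, and this is where tail conditions usually enter. In § 4 we show that the truncated norm suffices for functions that level off at infinity. In § 5 we deduce that, with $\lambda=1/200$ and $C_o$ absolute,

$$(2.3)\qquad \mathbb E_{\theta_o}\big[e^{\lambda Z}\big]\le e^{C_oD(\theta_o)}\ .$$

**The change of measure** in § 6 then gives

$$(2.4)\qquad \mathbb E_{\mathbf P}\big[e^{\lambda Z/2}\big]\le \exp\big\{6H^2(\mathbf P,\mathbf P_{\theta_o})+\tfrac12C_oD(\theta_o)\big\}\ .$$

**To finish**, note that $\frac14J(\theta-\theta_o)\le\frac12J(\theta)+\frac12J(\theta_o)$. So Lemma (2.1) applies with $z=Z+\frac12J(\theta_o)$, and

$$\tfrac1{72}H^2(\mathbf P_{\theta_o},\mathbf P_{\hat\theta})+\tfrac12J(\hat\theta)\le2Z+3J(\theta_o)+1\ .$$

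By (2.4) and Markov's inequality, with probability at least $1-e^{-t}$,

$$\tfrac12\lambda Z\le6H^2(\mathbf P,\mathbf P_{\theta_o})+\tfrac12C_oD(\theta_o)+t\ .$$

The triangle inequality for $H$ now proves the Main Theorem. Theorems (1.11) and (1.12) are proved in §§ 7 and 8.

## 3. GHOST OBSERVATIONS AND CONVEXITY

Indices $j$ are taken modulo 3. For $a=(a_0,a_1,a_2)\in\mathbb R^3$, define

$$(3.1)\qquad w_j=\frac1{1+e^{-2a_j}+e^{2a_{j-1}}}\ ,\qquad z_j=\frac{3w_j-1}{1+w_j}\ ,\qquad F_j(a)=z_j+\tfrac18z_j^2\ .$$

Then $0<w_j<1$ and $|z_j|<1$. Put $y_i^0=y_i$, and let $y_i^1,y_i^2$ have density $p_{i,\theta_o}$, independently of each other and of everything else. Let $\mathbb E'$ denote expectation over these ghosts. Define linear maps $L_i:\mathfrak H\to\mathbb R^3$ by

$$(3.2)\qquad (L_if)_j=\tfrac12\big\{T_i(f,y_i^j)-T_i(f,y_i^{j+1})\big\}\ .$$

(3.3) LEMMA. *For $\theta\in\Theta$ and $f=\frac12(\theta-\theta_o)$,*

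$$S(\theta_o,\theta)+\tfrac1{72}H^2(\mathbf P_{\theta_o},\mathbf P_\theta)\le\mathbb E'\Big[\sum_{i=1}^nF_0(L_if)\Big]\ .$$

PROOF. Fix $i$, and let $A_j$ be the value of $\sqrt{p_{i,\theta}/p_{i,\theta_o}}$ at $y_i^j$. Then $\mathbb E'[A_1]=\mathbb E'[A_2]=\rho$, where $1-\rho=h^2(P_{i,\theta_o},P_{i,\theta})$.

The normalizing constants cancel in $A_j/A_{j+1}$, so that $(L_if)_j=\frac12\log(A_j/A_{j+1})$. Hence $w_j=A_j/(A_0+A_1+A_2)$ at $a=L_if$. Write

$$\zeta(b)=\frac{A_0-b}{A_0+b}\ ,\qquad \varphi(z)=z+\tfrac18z^2\ .$$

The $i$-th term of $S(\theta_o,\theta)$ is $\zeta(1)$, while $z_0=\zeta(\frac12(A_1+A_2))$. Since $\zeta$ is convex, and $\varphi$ is convex and increasing on $[-1,1]$, Jensen's inequality gives $\mathbb E'[F_0(L_if)]\ge\varphi(\zeta(\rho))$. So it suffices to show that

$$\varphi(\zeta(\rho))\ge\zeta(1)+\tfrac1{72}(1-\rho)\ .$$

If $|\zeta(\rho)|\ge\frac13$, this follows from $\zeta(\rho)\ge\zeta(1)$. Otherwise $\frac12\rho\le A_0\le2\rho\le2$, and then

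$$\zeta(\rho)-\zeta(1)=\frac{2A_0\,(1-\rho)}{(A_0+\rho)(A_0+1)}\ge\tfrac29(1-\rho)\ .$$

Q.e.d.

With one ghost, the analogue of $z_0$ would have mean zero. The second ghost supplies a negative drift.

(3.4) LEMMA. *Let $a_0+a_1+a_2=0$ and $|z|^2=z_0^2+z_1^2+z_2^2$. With $\lambda=1/200$ and an absolute $c>0$,*

$$\frac13\sum_j\exp\Big\{\lambda\big(F_j(a)+\tfrac1{48}|z|^2\big)\Big\}\le1\qquad\text{and}\qquad|z|^2\ge c\,\min(1,|a|^2)\ .$$

PROOF. We may write $a_j=\frac12\log(A_j/A_{j+1})$ for some positive numbers $A_j$, so the $w_j$ add up to 1. Now

$$\tfrac94\big(w_j-\tfrac13\big)=\frac{3z_j}{3-z_j}=z_j+\frac{z_j^2}{3-z_j}\ge z_j+\tfrac14z_j^2\ ,$$

and hence $\sum_jz_j\le-\frac14|z|^2$. The numbers $g_j=F_j(a)+\frac1{48}|z|^2$ therefore satisfy $\sum_jg_j\le-\frac1{16}|z|^2$ and $|g_j|\le2|z|$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\sum_je^{\lambda g_j}\le3-\tfrac1{16}\lambda|z|^2+12\lambda^2|z|^2\le3\ .$$

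For the second claim, note that $dz_j/dw_j\ge1$. Thus

$$\max_jz_j-\min_jz_j\ge\max_jw_j-\min_jw_j\ge\tfrac13\big(1-e^{-2\max_j|a_j|}\big)\ .$$

Q.e.d.

Eliminating a normalizing constant by comparison with artificial data is a familiar idea in estimation, cf. GUTMANN and HYVÄRINEN (2010). Here it is used only in the proof.

## 4. A HILBERT SPACE BOUND FOR SATURATING FUNCTIONS

Call a twice continuously differentiable function $G:\mathbb R^3\to\mathbb R$ *$K$-saturating* if its Hessian has norm at most $K$ and

$$(4.1)\qquad |G(a)-G(a')|\le K\max_j|\tanh a_j-\tanh a_j'|\ .$$

Let $U$ be a finite dimensional Hilbert space, $V$ a subspace, and $\Pi$ the orthogonal projection onto $V^\perp$. For deterministic linear maps $L_1,\dots,L_n:U\to\mathbb R^3$, put $t_i=\operatorname{tr}(L_i\Pi L_i^*)$ and

$$(4.2)\qquad W=\dim V+\sum_{i=1}^n\min(1,t_i)\ ,\qquad \mathrm{TQ}(f)=\|f\|^2+\sum_{i=1}^n\min(1,|L_if|^2)\ .$$

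(4.3) LEMMA. *Let $G_1,\dots,G_n$ be independent random $K$-saturating functions, each with finitely many possible realizations. Suppose that $\mathbb E[e^{G_i(L_if)}]\le1$ for all $i$ and all $f\in U$. Then for every $\varepsilon>0$,*

$$\mathbb E\Big[\,\sup_{f\in U}\ \exp\Big\{\sum_{i=1}^nG_i(L_if)-\varepsilon\,\mathrm{TQ}(f)\Big\}\Big]\le e^{CW}\ ,$$

*where $C$ depends only on $K$ and $\varepsilon$.*

The proof combines three known devices. They are Gaussian perturbation in the variational formula for relative entropy, see AUDIBERT and CATONI (2011); a random sample that avoids an exceptional set, see CLARKSON and SHOR (1989); and the estimation of leverages from a uniform sample, see COHEN et al. (2015).

PROOF. Let $M\ge3$ be an integer, to be chosen at the end. For $R\subset\{1,\dots,n\}$, define

$$A_R=M^{-1}\mathrm{Id}+\sum_{i\in R}L_i^*L_i\ ,\qquad\tau_i(R)=\operatorname{tr}(L_iA_R^{-1}L_i^*)\ ,\qquad\Lambda(R)=\{i:\tau_i(R)>1/M\}\ .$$

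**Rounding.** Divide $(-1,1)$ into $M$ intervals of equal length, each open on the left. Partition $\mathbb R^3$ according to which intervals contain the three numbers $\tanh a_j$. For $a$ in the range of $L_i$, let $[a]_i$ be a fixed point of that range in the same cell as $a$. For every $K$-saturating $G$ and every centered random vector $\eta$,

$$(4.4)\qquad|G([a]_i)-G(a)|\le2K/M\ ,\qquad\big|\mathbb E[G(a+\eta)]-G(a)\big|\le2K\min\big(1,\mathbb E|\eta|^2\big)\ .$$

For $g\in U$, let $\mathcal A(R,g)$ be the set of arrays $\mathbf a=(a^1,\dots,a^n)$ of the form

$$a^i=L_ig\quad\text{for }i\notin\Lambda(R)\ ,\qquad a^i=[L_i(g+\xi)]_i\quad\text{for }i\in\Lambda(R)\ ,$$

with $\xi\in V$. Such an array is determined by which of at most $3M|\Lambda(R)|$ affine functions of $\xi$ are positive. It is classical that $N$ affine functions of $v$ variables produce at most $\sum_{l\le v}\binom Nl$ such patterns. This sum is at most $M^{2v}(1+M^{-2})^N$, so

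$$(4.5)\qquad\log|\mathcal A(R,g)|\le2\dim V\,\log M+3|\Lambda(R)|/M\ .$$

**Two laws for the triple $(R,g,\mathbf a)$.** Under $\nu_o$, each index belongs to $R$ with probability $1/M$, independently of the others. Given $R$, the vector $g$ is $N(0,A_R^{-1})$. Given both, $\mathbf a$ is uniform on $\mathcal A(R,g)$.

Now fix $f\in U$, and let $O=\{i:|L_if|>1\}$. Under $\nu_f$, the set $R$ is drawn in the same way, but from the complement of $O$. Given $R$, put $g=f+\eta$ with $\eta\sim N(0,A_R^{-1})$. Finally, take the array belonging to $\xi=\Pi\eta-\eta\in V$, so that

$$(4.6)\qquad a^i=L_i(f+\eta)\quad\text{for }i\notin\Lambda(R)\ ,\qquad a^i=[L_i(f+\Pi\eta)]_i\quad\text{for }i\in\Lambda(R)\ .$$

Let $\mathbb E_f$ denote expectation under $\nu_f$.

**The leverages.** We claim that

$$(4.7)\qquad\mathbb E_f\sum_{i\notin O}\min(1,\tau_i(R))\le2MW\ ,\qquad\text{and hence}\qquad\frac{\mathbb E_f|\Lambda(R)|}M\le\frac{|O|}M+2MW\ .$$

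Let $X=L_iA_{R\setminus\{i\}}^{-1}L_i^*$. Then $\tau_i(R)\le\operatorname{tr}X$, while

$$\tau_i(R\cup\{i\})=\operatorname{tr}\{X(\mathrm{Id}+X)^{-1}\}\ge\frac{\operatorname{tr}X}{1+\operatorname{tr}X}\ .$$

Thus $\min(1,\tau_i(R))\le2\,\tau_i(R\cup\{i\})$. For $i\notin O$, the event $\{i\in R\}$ has probability $1/M$ and is independent of $R\cup\{i\}$. So the first expectation in (4.7) is at most $2M\,\mathbb E_f\sum_{i\in R}\tau_i(R)$.

The last sum is the trace of $Y(\mathrm{Id}+Y)^{-1}$, where $Y=M\sum_{i\in R}L_i^*L_i$. Let $V'$ be spanned by $V$ and by the ranges of those $L_i^*$ with $i\in R$ and $t_i>1$. Bounding the operator by $\mathrm{Id}$ on $V'$ and by $Y$ on the orthogonal complement of $V'$, we get

$$\sum_{i\in R}\tau_i(R)\le\dim V+3\,\#\{i\in R:t_i>1\}+M\sum_{i\in R,\ t_i\le1}t_i\ .$$

Since $M\ge3$, the expectation of the right hand side is at most $W$. This proves (4.7).

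**The relative entropy.** By the chain rule,

$$\mathrm{KL}(\nu_f,\nu_o)=-|O|\log(1-1/M)+\tfrac12\,\mathbb E_f\langle f,A_Rf\rangle+\mathbb E_f\log|\mathcal A(R,g)|\ .$$

Because $R$ avoids $O$, we have $\mathbb E_f\langle f,A_Rf\rangle=(\mathrm{TQ}(f)-|O|)/M$. Together with (4.5), (4.7) and $|O|\le\mathrm{TQ}(f)$, this gives

$$(4.8)\qquad\mathrm{KL}(\nu_f,\nu_o)\le5\,\mathrm{TQ}(f)/M+8MW\ .$$

**The approximation error.** Fix the functions $G_i$, condition on $R$, and apply (4.4) to (4.6). For $i\notin\Lambda(R)$, the conditional mean of $G_i(a^i)$ differs from $G_i(L_if)$ by at most $2K\tau_i(R)$, and

$$\sum_{i\notin\Lambda(R)}\tau_i(R)\le|O|/M+\sum_{i\notin O}\min(1,\tau_i(R))\ .$$

For $i\in\Lambda(R)$, the difference is at most $2K\{1/M+\min(1,Mt_i)\}$, because $A_R^{-1}\le M\,\mathrm{Id}$. By (4.7), then,

$$(4.9)\qquad\sum_iG_i(L_if)\le\mathbb E_f\sum_iG_i(a^i)+4K\,\mathrm{TQ}(f)/M+10KMW\ .$$

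**Conclusion.** Put $\Xi=\int\exp\{\sum_iG_i(a^i)\}\,d\nu_o$. This does not depend on $f$. Moreover $\mathbb E[\Xi]\le1$, since each $a^i$ lies in the range of $L_i$. Jensen's inequality gives

$$\mathbb E_f\sum_iG_i(a^i)\le\mathrm{KL}(\nu_f,\nu_o)+\log\Xi\ .$$

So by (4.8) and (4.9), for all $f$ simultaneously,

$$\sum_iG_i(L_if)\le\log\Xi+(5+4K)\,\mathrm{TQ}(f)/M+(8+10K)\,MW\ .$$

Choosing $M\ge(5+4K)/\varepsilon$ completes the proof. Q.e.d.

## 5. THE HILBERT SPACE BOUND FOR EXPONENTIAL FAMILIES

We now prove (2.3). First, the functions $w_j$ of (3.1) are saturating. Their first and second derivatives are bounded. Moreover, $1/w_j=1/\alpha+1/\beta-1$, where

$$\alpha=\tfrac12(1+\tanh a_j)\ ,\qquad\beta=\tfrac12(1-\tanh a_{j-1})\ .$$

Hence $\partial w_j/\partial\alpha=(w_j/\alpha)^2\le1$, and likewise for $\beta$, which gives (4.1). It follows that the functions $\lambda(F_j+\frac1{48}|z|^2)$ are $K$-saturating for an absolute $K$.

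By monotone convergence, we may assume that $\Theta$ is finite. Let $U$ be its span. We may also assume that $J$ is positive definite on $U$. Indeed, adding a small positive definite form to $J$ does not increase the effective dimension, and we may let it decrease to zero afterwards. Give $U$ the norm $\|f\|^2=J(f)$.

Lemma (3.3) and Jensen's inequality give

$$(5.1)\qquad\mathbb E_{\theta_o}\big[e^{\lambda Z}\big]\le\mathbb E\Big[\sup_{f\in U}\exp\Big\{\lambda\sum_iF_0(L_if)-\lambda\|f\|^2\Big\}\Big]\ ,$$

where $y_i^0,y_i^1,y_i^2$ are now independent and identically distributed. Permuting them cyclically turns $F_0$ into $F_1$ or $F_2$. So in the $i$-th term we may replace $F_0$ by $F_{j_i}$, with $j_1,\dots,j_n$ independent and uniform on $\{0,1,2\}$.

Condition on all the $y_i^j$, and put $G_i=\lambda(F_{j_i}+\frac1{48}|z|^2)$. By Lemma (3.4), the hypothesis of Lemma (4.3) holds, and the exponent in (5.1) is at most $\sum_iG_i(L_if)-\varepsilon\,\mathrm{TQ}(f)$ for an absolute $\varepsilon>0$. Hence, for every deterministic subspace $V$,

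$$(5.2)\qquad\mathbb E_{\theta_o}\big[e^{\lambda Z}\big]\le\mathbb E\big[e^{CW}\big]\le\exp\big\{e^C\,\mathbb E[W]\big\}\ .$$

The last step holds because $W-\dim V$ is a sum of independent variables with values in $[0,1]$.

It remains to choose $V$. If some variance in (1.3) is infinite, take $V=U$, so that $W\le D(\theta_o)$. Otherwise, let $\gamma_l$ be the eigenvalues of $I_{\theta_o}$ on $U$, and let $V$ be spanned by the eigenvectors with $\gamma_l>1$. By (3.2), $\mathbb E\sum_i|L_if|^2=\frac32I_{\theta_o}(f)$. Therefore

$$\mathbb E[W]\le\tfrac32\sum_l\min(1,\gamma_l)\le3\sum_l\frac{\gamma_l}{1+\gamma_l}\le3D(\theta_o)\ .$$

With (5.2), this proves (2.3).

## 6. A CHANGE OF MEASURE

Changing one observation changes $Z$ by at most 2. Since $e^\lambda\le2$, the bound (2.4) follows from (2.3) and the next lemma, applied to $\Phi=e^{\lambda Z/2}$.

(6.1) LEMMA. *Let $\Phi(y_1,\dots,y_n)>0$ be measurable, and suppose that it changes by at most a factor 2 when one argument is changed. Then for all product laws $\mathbf P$ and $\mathbf Q$,*

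$$\mathbb E_{\mathbf P}[\Phi]\le e^{6H^2(\mathbf P,\mathbf Q)}\,\big\{\mathbb E_{\mathbf Q}[\Phi^2]\big\}^{1/2}\ .$$

PROOF. First let $n=1$. Let $p,q$ be densities with respect to a common measure, let $h=h(P,Q)$, and let $a$ and $\sigma^2$ be the mean and variance of $\Phi$ under $Q$. We have $\Phi-a\le a$ and

$$p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q)\ .$$

Two applications of Cauchy–Schwarz give

$$\mathbb E_P[\Phi]=a+\int(\Phi-a)(p-q)\le a\,(1+2h^2)+\sqrt8\,\sigma h\le(a^2+\sigma^2)^{1/2}\,(1+12h^2+4h^4)^{1/2}\ .$$

The last factor is at most $e^{6h^2}$. For general $n$, apply this to $y_n$. The norm of $\Phi$ in $L^2(Q_n)$ satisfies the hypothesis as a function of the other arguments, and induction finishes the proof. Q.e.d.

## 7. SMOOTH CURVES IN AN EXPONENTIAL FAMILY

Theorem (1.11) is not a special case of the Main Theorem, because its smoothness condition concerns $\sqrt{q_x}$ and not the natural parameter. We need a second consequence of Lemma (4.3). The symmetrization follows LIANG, RAKHLIN and SRIDHARAN (2015).

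(7.1) LEMMA. *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^d$, and put $\psi_i=\tanh\langle f,X_i\rangle$. For constants $|\omega_i|\le\Omega$ and $0<\varepsilon\le1$,*

$$\mathbb E\Big[\sup_{f\in\mathbb R^d}\sum_{i=1}^N\big\{\omega_i(\psi_i-\mathbb E\psi_i)-\varepsilon\,\mathbb E\psi_i^2\big\}\Big]\le C(\Omega,\varepsilon)\,d\ .$$

PROOF. Let primes denote an independent copy, and put $g_i=\omega_i\psi_i+\frac\varepsilon2\psi_i^2$. Then

$$\omega_i(\psi_i-\psi_i')-\varepsilon\psi_i'^2=g_i-g_i'-\tfrac\varepsilon2(\psi_i^2+\psi_i'^2)\ .$$

By Jensen's inequality and symmetry, the expectation in question is at most $2\,\mathbb E\sup_f\sum_i(\sigma_ig_i-\frac\varepsilon2\psi_i^2)$, with independent random signs $\sigma_i$.

Condition on the $X_i$, and let $G_i=\beta(\sigma_ig_i-\frac\varepsilon4\psi_i^2)$ with $\beta=\frac\varepsilon2(\Omega+1)^{-2}$. This is a saturating function of $\langle f,X_i\rangle$. Also $\mathbb E[e^{G_i}]\le1$, since $|g_i|\le(\Omega+1)|\psi_i|$. The unused term satisfies $\frac\varepsilon4\psi_i^2\ge\frac\varepsilon8\min(1,\langle f,X_i\rangle^2)$. Now apply Lemma (4.3) with $V=U=\mathbb R^d$, let the norm of $U$ decrease to zero, and use Jensen's inequality. Q.e.d.

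**The local problem.** For the rest of this section, constants depend only on $m$, and $\|\cdot\|$ is the norm of $L^2(\mu)$, also for vector valued functions. Fix a countable set $\mathcal Q_o$ of densities $q_\vartheta$ that is dense in $\mathcal Q$. Fix also the nodes $\zeta_a=a/(2m)$, $a=1,\dots,2m-1$. A *candidate* is a vector

$$v=\big(\sqrt{q_1},\dots,\sqrt{q_{2m-1}}\,\big)\ ,\qquad q_a\in\mathcal Q_o\ .$$

Let $\operatorname{res}v\,(y)$ be the distance from $v(y)$ to the space of node values of polynomials of degree less than $m$. We shall use repeatedly that on $[0,1]$ such a polynomial is bounded by a constant times its largest absolute value at any $m$ of the nodes.

Let $s_1,\dots,s_N\in[0,1]$ be equally spaced, with $N\ge2m$ and spacing at least $1/(2N)$. Let $y_1,\dots,y_N$ be independent with densities $u_i^2$, where $u_i\ge0$. Suppose that for some candidate $\bar v$, some $r\in L^2(\mu)$, and some polynomial $\pi(s)$ of degree less than $m$ with coefficients in $L^2(\mu)$,

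$$(7.2)\qquad|u_i-\pi(s_i)|\le r\ ,\qquad|\bar v_a-\pi(\zeta_a)|\le r\qquad\text{almost everywhere, for all } i,a\ .$$

(7.3) LEMMA. *For every candidate $\tilde v$ there is an estimator $\hat v$, with values among the candidates, such that whenever (7.2) holds,*

$$\mathbb E\|\hat v-\bar v\|^2\le\tfrac14\|\tilde v-\bar v\|^2+C\big\{k/N+\|r\|^2\big\}\ .$$

PROOF. On polynomials of degree at most $2m-2$, the root mean square over the $s_i$ is equivalent to the supremum norm, uniformly in $N$. So there are weights $|\omega_{ai}|\le C$ with $\sum_i\omega_{ai}\,p(s_i)=N\,p(\zeta_a)$ for all such polynomials $p$.

Let $\Gamma_a$ be the set of $y$ for which $\tilde v_a(y)$ is among the $m$ largest coordinates of $\tilde v(y)$, with ties broken by index. For candidates $v$ and $v'$, put

$$\psi_a=1_{\Gamma_a}\,\frac{v_a'-v_a}{v_a'+v_a}\ ,\qquad S(v,v')=\sum_a\Big\{\sum_i\omega_{ai}\,\psi_a(y_i)-\frac N2\int\psi_a\,(v_a^2+v_a'^2)\,d\mu\Big\}\ .$$

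The centering is in the manner of BARAUD (2011). Let $\hat v$ solve (1.6) with this $S$ and with the penalty $N\|\operatorname{res}v\|^2$.

Consider the pair $(\bar v,v)$, and write

$$e=|\tilde v-\bar v|\ ,\qquad\Delta(v)=\sum_a\int_{\Gamma_a}(v_a-\bar v_a)^2\,d\mu\ .$$

Every $y$ lies in $m$ of the sets $\Gamma_a$. Hence

$$(7.4)\qquad\|v-\bar v\|^2\le C\big\{\Delta(v)+\|\operatorname{res}v\|^2+\|r\|^2\big\}\ .$$

On $\Gamma_a$ there are at least $m$ nodes $b$ with $\tilde v_b\le\tilde v_a$, and at these nodes $0\le\bar v_b\le\bar v_a+2e$. So with $\beta_a=\bar v_a+e+r$, we have $\sup_s|\pi(s)|\le C\beta_a$ on $\Gamma_a$. Consequently, on $\Gamma_a$,

$$u_i\le C\beta_a\ ,\qquad|u_i^2-\pi(s_i)^2|\le C\beta_ar\ ,\qquad|\bar v_a^2-\pi(\zeta_a)^2|\le C\beta_ar\ .$$

Let $X=\sum_a\|\psi_a\beta_a\|^2$. Since $|\psi_a|\le1$ and $|\psi_a|\,\bar v_a\le1_{\Gamma_a}|v_a-\bar v_a|$,

$$X\le C\big\{\Delta(v)+\|e\|^2+\|r\|^2\big\}\ .$$

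The weights reproduce $\pi^2$, and $\psi_a\,(v_a^2-\bar v_a^2)=1_{\Gamma_a}(v_a-\bar v_a)^2$. Therefore

$$\mathbb E[S(\bar v,v)]\le-\tfrac12N\Delta(v)+CNX^{1/2}\|r\|\ ,\qquad\sum_{a,i}\mathbb E[\psi_a(y_i)^2]\le CNX\ .$$

Now $\psi_a(y)=\tanh\langle f,\,1_{\Gamma_a}(y)\,(T(y),1)\rangle$ for some $f\in\mathbb R^{k+1}$. Apply Lemma (7.1) for each $a$. For all small $\varepsilon$ there is then a random variable $Y\ge0$, with $\mathbb E[Y]\le C_\varepsilon k$, such that for all candidates $v$,

$$S(\bar v,v)+\tfrac14N\Delta(v)\le C\varepsilon N\|e\|^2+C_\varepsilon N\|r\|^2+Y\ .$$

Here $C$ does not depend on $\varepsilon$. Lemma (2.1), the inequality (7.4) and the bound $\|\operatorname{res}\bar v\|\le C\|r\|$ yield

$$\|\hat v-\bar v\|^2\le C\varepsilon\|e\|^2+C_\varepsilon\big\{\|r\|^2+(Y+1)/N\big\}\ .$$

It remains to take $\varepsilon$ small enough. Q.e.d.

PROOF OF THEOREM (1.11), UPPER BOUND. Consider a block of $N$ consecutive design points. Rescale the corresponding interval $E$, of length $N/n$, to $[0,1]$, so that the points become $i/N$. Let $\pi$ be the Taylor polynomial of degree $m-1$ of $u(x)=\sqrt{q_x}$ at the left endpoint. Choose a candidate $\bar v$ within $1/n$ of the vector $\mathbf u$ of node values of $u$. Then (7.2) holds with

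$$r=(N/n)^{m-1}\int_E|u^{(m)}(x)|\,dx+|\bar v-\mathbf u|\ ,$$

and

$$(7.5)\qquad\|r\|^2\le2\,(N/n)^{2m-1}\int_E\|u^{(m)}(x)\|^2dx+2n^{-2}\ .$$

Suppose that $N\ge4m$, and let $t^*$ be the largest $t$ with $N2^{-t}\ge2m$. For $1\le t\le t^*$, the indices $i\equiv2^{t-1}\pmod{2^t}$ form disjoint subsamples. Each has at least $\max(2m,N2^{-t-1})$ points and is admissible in Lemma (7.3). Start from an arbitrary candidate and apply the lemma to the subsamples $t=t^*,\dots,1$ in turn, using each output as the next $\tilde v$. The initial squared error is at most $4m$, and $2^{-t^*}<4m/N$. So the last output satisfies

$$\mathbb E\|\hat v-\bar v\|^2\le4m\,4^{-t^*}+C\sum_{t\ge1}4^{-t}\big\{2^tk/N+\|r\|^2\big\}\le C\big\{k/N+\|r\|^2\big\}\ .$$

Let $\hat\pi$ be the least-squares polynomial of $\hat v$. Then $\|\hat\pi(i/N)-u_i\|\le C(\|\hat v-\bar v\|+\|r\|)$. Choose $\hat q_i\in\mathcal Q_o$ with $\sqrt{\hat q_i}$ closest to $\hat\pi(i/N)$, to within $1/n$. Since $u_i^2\in\mathcal Q$, this at most doubles the error, apart from the $1/n$. So the block contributes at most $C(k+N\|r\|^2)$ to the summed risk. The same is trivially true when $N<4m$.

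With $B\le n$ blocks of nearly equal size, (7.5) bounds the summed risk by $C(kB+nLB^{-2m})$. Take

$$(7.6)\qquad B=\big\lceil(nL/k)^{1/(2m+1)}\big\rceil\ .$$

If this exceeds $n$, then the asserted bound is at least 1 and there is nothing to prove. Q.e.d.

PROOF OF THEOREM (1.11), LOWER BOUND. This is the usual hypercube argument. After a linear change of parameter, the information matrix has its eigenvalues in $[\frac12,2]$ on a small ball around an interior point $\vartheta_*$. On this ball, $\vartheta\mapsto\sqrt{q_\vartheta}$ is smooth, and

$$\tfrac1{32}|\vartheta-\vartheta'|^2\le h^2(q_\vartheta,q_{\vartheta'})\ ,\qquad\mathrm{KL}(q_\vartheta,q_{\vartheta'})\le|\vartheta-\vartheta'|^2\ .$$

Let $\varphi\ne0$ be smooth with support in $(0,1)$. Take $B$ as in (7.6), put $\alpha^2=cB/n$, and consider

$$\vartheta(x)=\vartheta_*+\alpha\sum_{j=0}^{B-1}\varphi(Bx-j)\,\sigma_j\ ,\qquad\sigma_j\in\{-1,1\}^k\ .$$

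As $n\to\infty$, we have $\alpha\to0$ and $\alpha B^m=\mathcal O(1)$. The chain rule gives $\mathrm{RP}_m\le Ck\alpha^2B^{2m}+o(1)$, which is at most $L$ for small $c$ and large $n$.

Changing one sign costs at most $Cc$ in the Kullback–Leibler divergence of the whole sample, and hence at most $\frac12$ in total variation if $c$ is small. By Assouad's lemma, see TSYBAKOV (2009, Theorem 2.12), every estimator of the $kB$ signs then makes at least $kB/4$ errors on average, at some vertex. For large $n$, the squared $H$-distance between two vertices is at least $c'$ times their Hamming distance. Passing from an arbitrary estimator to the nearest vertex, we find a summed risk of at least $c'kB/16$. Q.e.d.

## 8. THE FAILURE OF MAXIMUM LIKELIHOOD

Both parts of Theorem (1.12) rest on one mechanism. A single rare observation offers a large gain in likelihood. Only half of the gain can be collected without disturbing the fit to the other observations. In both examples the parameter is a pair $(Q,t)$, with $Q$ a polynomial of degree at most 2 and $t\in\mathbb R$.

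PROOF OF THEOREM (1.12)(a). For $j\ge2$, let $X_j$ consist of $\lceil e^{24j}/j\rceil$ points of $[j,j+j^{-2}]$. The sample space consists of the points $\pm1$ and the pairs $(x,1)$, $(x,2)$ with $x\in\bigcup_jX_j$. The probabilities are proportional to the weights $\omega(\pm1)=\frac12e^{\pm t}$ and, for $x\in X_j$,

$$(8.1)\qquad\omega(x,1)=e^{Q(x)+6jt-j^3-24j}\ ,\qquad\omega(x,2)=e^{2Q(x)-2j^3-24j}\ .$$

The total weight is finite for all $(Q,t)$.

For sample size $n$, let the true parameter be $t=0$ and $Q(x)=n^3-8n^3(x-n)^2$. On $X_n$ we have $|Q-n^3|\le8/n$, so $X_n\times\{1\}$ and $X_n\times\{2\}$ each have weight $(1+o(1))/n$. On the other sets $X_j$ we have $Q\le-n^3$, and the remaining pairs have total weight $\mathcal O(e^{-n^3})$. Hence, with probability tending to $e^{-2}$, one observation is a pair $(x,1)$ with $x\in X_n$ and all the others are $\pm1$.

Suppose that this happens. For every parameter,

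$$\omega(x,1)=e^{6nt-12n}\sqrt{\omega(x,2)}\ ,$$

and the total weight is at least $1+\omega(x,2)\ge\sqrt{\omega(x,2)}$. So the likelihood is at most $e^{-6n}$ whenever $t\le1$.

On the other hand, take $t=2$ and $Q(s)=n^3+12n-a(s-x)^2$, and let $a\to\infty$. Then $\omega(x,1)=\omega(x,2)=1$, and the total weight tends to $2+\cosh2<6$. Each observation eventually has probability at least $e^{-2}/12>e^{-5}$, so the likelihood exceeds $e^{-5n}$.

Thus every near maximizer has $t>1$, and it gives the point $-1$ a probability less than $\frac18$. The true probability of this point tends to $\frac12$. The loss is therefore at least

$$\tfrac12\big(2^{-1/2}-8^{-1/2}\big)^2-o(1)=\tfrac1{16}-o(1)\ .$$

Q.e.d.

PROOF OF THEOREM (1.12)(b). First let $d=4$. Put $\Lambda=\frac12\log N$ and $\varepsilon=(N\Lambda)^{-1/2}$. Take three groups of $N$ binary observations, indexed by $x=1,\dots,N$, with log-odds

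$$(8.2)\qquad Q(x)+t\ ,\qquad2Q(x)\ ,\qquad\varepsilon t\ ,$$

respectively. The true parameter is $Q\equiv-\Lambda$, $t=-\Lambda$.

In the first two groups the success probability is $1/(N+1)$. So with probability tending to $e^{-2}$, the first group has exactly one success, at $x$ say, and the second has none. Let $X=\varepsilon\sum(y_i-\frac12)$, summed over the third group. Its mean is at least $-\frac14$ and its variance is at most $1/(4\Lambda)$. Hence $X\ge-\frac12$ with probability tending to 1.

Suppose that all this happens, and let $\ell$ be the log-likelihood plus $N\log2$. The success contributes at most $Q(x)+t$. The observation at $x$ in the second group contributes at most $-2\max(Q(x),0)$. The third group, together with the term $N\log 2$, contributes $tX-N\log\cosh(\varepsilon t/2)$. All other contributions are negative. So for $t\le0$,

$$\ell(Q,t)\le t+tX\le t/2\ .$$

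With $t=0$, $Q(s)=-a(s-x)^2$ and $a\to\infty$, we get $\ell\to-2\log2$. Thus every near maximizer has $t>-5$. Its loss in the third group alone is at least

$$(1+o(1))\,N\varepsilon^2\Lambda^2/32=(1+o(1))\,\Lambda/32\ .$$

For general $d$, take $\lfloor d/4\rfloor$ copies with separate parameters and with $N=\lfloor n/(3\lfloor d/4\rfloor)\rfloor$. Fill up the design with zeros. A near maximizer for the whole sample is a near maximizer in each copy, so the risks add. Q.e.d.

For each $n$, only finitely many samples occur in these arguments. So the conclusions also hold for maximum likelihood with the penalty $\alpha|\theta|^2$, which always has a unique solution, once $\alpha=\alpha_n>0$ is small enough.

Penalizing by the Fisher information can fail more bluntly.

(8.3) PROPOSITION. *Consider curves in the family (1.9), observed at the points $i/n$. If some observation is nonzero, then for every $\alpha>0$ the log-likelihood minus $\alpha\,\mathrm{RP}_1$ is unbounded above.*

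PROOF. For curves with constant $\sigma$,

$$4\,\mathrm{RP}_1=\int_0^1\Big\{\frac{|w'|^2}{w(1-w)}+\frac{w\,|\xi'|^2}{\sigma^2}\Big\}\,dx\ .$$

Let $w=\frac12$ and $\xi=y_i$ at the point $i/n$, and keep the curve constant on $[0,1/n]$. On the middle third between consecutive design points, let $w=\sigma^2$ and let $\xi$ be linear. On the outer thirds, let $\xi$ be constant and let $\arcsin\sqrt w$ be linear. As $\sigma\to0$, the penalty stays bounded while the log-likelihood tends to infinity. Q.e.d.

## 9. LOGARITHMS THAT CANNOT BE REMOVED

Two examples of a familiar type mark the limits of Corollary (1.8).

**Kullback–Leibler loss.** Consider logistic regression with log-odds $Q(i)$, $i=1,\dots,n$, where $Q$ is quadratic and $n\ge2$. Let $u_1,\dots,u_n$ be the probabilities that an estimator reports when there are no successes, and let $u_x$ be the smallest of them. Take $Q(s)=-a(s-x)^2$ with $a\to\infty$. The true probabilities tend to $\frac12$ at $x$ and to 0 elsewhere. So in the limit, the summed Kullback–Leibler risk is at least

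$$\tfrac12\Big\{\tfrac12\log\frac1{u_x}-\log2+(n-1)\,u_x\Big\}\ge\tfrac14\log n-1\ .$$

By (1.8), the summed squared Hellinger risk can be kept bounded in the same model.

**Vapnik–Chervonenkis classes.** Let $N=\lceil3n/\log n\rceil$, and consider $n$ i.i.d. observations from the uniform law on $\{1,\dots,N\}\setminus\{j\}$, with $j$ unknown. The subgraphs of these densities have Vapnik–Chervonenkis dimension one, and any two of the laws satisfy $h^2=1/(N-1)$.

The number of empty cells other than $j$ has a mean that tends to infinity, and a variance that is at most its mean. So with probability tending to 1, at least two cells are empty. Under the uniform prior, the posterior is uniform on the empty cells, and the posterior risk is then at least $1/(4N)$. The minimax risk is thus at least $(1-o(1))\log n/(12n)$.
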